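# The Price of Attribution: A Sharp Threshold for Causal Discovery by Cause-Effect Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery by local attribution accepts an edge between two event sequences if matching individual causes to individual effects compresses the data. We ask which true edges pass this test when the matching and the delay distribution are chosen optimally and the data are unlimited. The answer depends on the *lift*, the largest factor by which a cause raises the rate of its effect. Every edge with lift above $e$ is found. For exponential delays, on an explicit range of parameters, no other edge is found, and fitting exponential delays moves the threshold to exactly $e^2/2$. For arbitrary delays, the threshold tends to $e$ as the edge becomes weak, and even a deterministic, noise-free cause is lost once its delay is diffuse enough.

We also give a formula for the optimal compression gain, and a graph on which the best-scoring model has a false edge. Summing over matchings removes the threshold, and for exponential delays this takes quadratic time.

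## 1 Introduction

Consider a network in which one alarm triples the rate of another. With enough data, the dependence is plain to see. But does it pay to say which alarm set off which? And if it does not, what happens to a method that has to say so?

Cüppers, Xu, Musa and Vreeken [1] propose a causal model in which an event triggers at most one event of each child type. Their method, CASCADE, scores an edge by Minimum Description Length (MDL), encoding the effects through an explicit matching to their causes. They give a sufficient entropy condition for the *true* matching to compress, and their consistency theorem takes the true matchings as given. In practice, the matching is fitted along with the delay distribution, and a fitted matching can compress much better than the true one.

In this paper, we determine what this fitted score can see. For weak edges with exponential delays, the true matching needs a lift of about $1+e^2\approx8.39$. The best matching under an exponential delay model needs $e^2/2\approx3.69$. The best matching under any delay model needs $e\approx2.72$. Below that, more data and better search do not help, although the model is correctly specified and the edge is identifiable.

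## 2 Preliminaries

We consider an edge $X\to Y$ in the stationary version of the model of [1], observed on $[0,T]$. The causes $X$ form a Poisson process of rate $\lambda$. Each cause independently triggers one effect with probability $\alpha\in(0,1]$, after a delay with bounded density $f$ on $[0,\infty)$. The sequence $Y$ consists of these events and independent Poisson noise. Its total rate is $\mu\ge\alpha\lambda$, so a fraction $\beta=\alpha\lambda/\mu$ of it is triggered. We call all its events effects. Logarithms are natural.

**Lift** Pairs $(x,y)\in X\times Y$ with lag $y-x=d$ occur with intensity $\lambda\mu\,g(d)$, where
$$g(d)=1+\alpha f(d)/\mu$$
is the normalized cross-correlogram [2]. The *lift* is $\bar g=\operatorname{ess\,sup}g$. For exponential delays with mean $\tau$, it is $1+\alpha/(\mu\tau)$. Every edge has $\bar g>1$, and the correlogram identifies both $\alpha$ and $f$.

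## 3 Theory

### 3.1 Minimum Description Length with a Fitted Matching

A *code* $\theta=(\ell,r,k)$ consists of a rate $\ell>0$ of unmatched causes, a rate $r>0$ of unmatched effects, and an intensity $k(d)\ge0$ of matched pairs at lag $d\ge0$, with $0<c=\int k<\infty$. In the terms of [1], the source rate is $\ell+c$, the trigger probability is $c/(\ell+c)$, the delay density is $k/c$, and the noise rate is $r$. The code is *exponential* if $k/c$ is an exponential density.

We use the data cost of [1, Sec. 3.1], including the empty stretch after the last event. For a matching $M$, it is the negative logarithm of
$$\ell^{|X|-|M|}\,r^{|Y|-|M|}\,e^{-(\ell+r+c)T}\prod_{(x,y)\in M}k(y-x).$$
The graph without the edge encodes two independent Poisson processes with rates $\lambda$ and $\mu$. The gain of the edge is therefore
$$G_T(\theta,M)=\sum_{(x,y)\in M}\log\frac{k(y-x)}{\ell r}+|X|\log\frac\ell\lambda+|Y|\log\frac r\mu+(\lambda+\mu-\ell-r-c)T .$$
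Fitting the two baseline rates, or charging for parameters, changes this by $o(T)$.

For an integrable weight $w\ge0$ on lags, let $V(w)$ be the long-run maximum weight of a matching per unit time (Appx. A.1). Then $\max_MG_T(\theta,M)/T$ converges almost surely to
$$\Gamma(\theta)=V(w)+\lambda\log\frac\ell\lambda+\mu\log\frac r\mu+\lambda+\mu-\ell-r-c,\qquad w=\log^+\frac k{\ell r}. \tag{1}$$

We call the edge *visible* if $\Gamma(\theta)>0$ for some code, and *invisible* if $\Gamma(\theta)<0$ for every code. Given any finite set of codes, MDL almost surely rejects an invisible edge for all large $T$, whatever matching it uses.

**Symmetry** The data consist of three independent Poisson processes: true pairs, lone causes, and lone effects. Reversing time and exchanging $X$ with $Y$ thus gives the same model with $(\lambda,\alpha,\ell)$ and $(\mu,\beta,r)$ exchanged. This preserves $g$ and $\Gamma$. Without loss of generality, we hence assume
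$$\rho=\lambda/\mu\le1,\qquad\text{so that }\beta=\rho\alpha .$$

### 3.2 Visibility

We start with a condition that holds for all parameters.

**Theorem 1.** *If $\bar g>e$, the edge is visible. If $f$ is nonincreasing and $\bar g>e^2/2$, it is visible to exponential codes.*

The proof is in Appx. A.2. A code that awards $w$ nats to each pair with lag in a short interval $J$ pays $\lambda\mu|J|e^w$ per unit time, and collects about $\lambda\mu|J|\,gw$. It can make a profit if $g$ exceeds $\min_{w>0}e^w/w=e$.

The converse is harder. A code may match most of the events, which also makes the unmatched ones cheaper, and it may use a delay density unrelated to $f$.

**Exponential Delays** This is the continuous version of the delay model used in the experiments of [1].

**Theorem 2.** *Let $f$ be exponential, $\alpha\le1/7$ and $\rho\le1/2$.*

1. *The edge is visible if $\bar g>e$, and invisible otherwise.*
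2. *It is visible to exponential codes if $\bar g>e^2/2$, and invisible to them otherwise.*

*For exponential $f$ and arbitrary $\alpha$ and $\rho$, the edge is invisible if $\bar g<e^{1-\rho}$.*

The proof is in Appx. A.4. For example, let $\lambda=1$, $\mu=2$, $\alpha=0.1$ and $\tau=0.02$. After each cause, the rate of effects jumps to 3.5 times its average. Exponential codes reject this edge, although they include the true model. A suitable uniform delay density, which is misspecified, finds it.

For comparison, the best code for the true matching uses the true parameters. By the law of large numbers, it gains $\log(\bar g-1)-2+O(\alpha)$ per pair. This gives the value $1+e^2$ quoted above.

**Arbitrary Delays** The same constants govern all weak edges, including those between sequences of equal rate.

**Theorem 3.** *Let $\eta=\min(\alpha,\bar g-1)\le1/2000$. If $\bar g<e^{1-32\eta}$, the edge is invisible. If $\bar g<\frac12e^{2-32\eta}$, it is invisible to exponential codes.*

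The proof is in Appx. A.5. Together with Theorem 1, this shows that the threshold tends to $e$ as $\alpha\to0$, uniformly over delay densities and rates. It also shows that every edge with $\bar g\le1.0005$ is invisible. This includes edges where each cause triggers an effect and there is no noise.

### 3.3 Size of the Gain

Choose the time unit so that $\mu=1$, and let $f^\downarrow$ be the nonincreasing rearrangement of $f$. Define
$$\varepsilon(v)=\alpha\int_0^vf^\downarrow,\qquad P(v)=1-(1-\varepsilon(v))e^{-v},\qquad H(v)=1+\frac{\alpha f^\downarrow(v)}{1-\varepsilon(v)} . \tag{2}$$
Suppose a cause scans the lags from most to least likely. Then $P(v)$ is the probability that it has met an effect after scanning length $v$, and $H=P'/(1-P)$ is the hazard of this search.

**Theorem 4.** *Let $\Gamma_1=\sup_{u\ge0}\int_0^u(\log H-1)\,dP$. There is an absolute constant $C$ such that*
$$\Big|\sup_\theta\Gamma(\theta)-\lambda\Gamma_1\Big|\le C\,\alpha\lambda\,\beta\log\frac2\beta .$$

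The proof is in Appx. A.6. The error per true pair vanishes as $\beta\to0$, that is, if the edge is weak or the cause is rare. It is then asymptotically optimal for each cause to take the first effect that it meets, up to a cutoff.

For exponential delays and $\alpha=1$, we have $\Gamma_1=(\log\bar g-1)^+$. For small $\alpha$ and bounded lift, only $v\le2\alpha$ matters. There, $P'$ and $H$ both equal $g^\downarrow+O(\alpha)$, so
$$\Gamma_1=\int g\,(\log g-1)^++O(\alpha^2).$$

### 3.4 Connection to Graph Discovery

The consistency proof in [1, Appx. A.7] infers from the Algorithmic Markov Condition that adding a true edge shortens the description. For the MDL score, this step fails at every invisible edge, also under the true matching. One might hope that the score then merely omits edges. This is not so.

**Theorem 5.** *There are a DAG model with exponential delays and an exponential code $\theta_0$ with the following property. Let the edge parameters range over any finite set that includes those of $\theta_0$. Then almost surely, for all large $T$, every DAG of minimum description length has an edge that is not in the true graph.*

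The proof is in Appx. A.7. In the example, a source acts on a sink through many mediators. The true parents of the sink are invisible even jointly, but their contributions add up to a visible shortcut.

## 4 Algorithm

The threshold comes from committing to one matching. We can remove it by summing over matchings, that is, by using the gain $\log Z_T$ with
$$Z_T(\theta)=\sum_Me^{G_T(\theta,M)} .$$

**Theorem 6.** *For every edge there is a code with $\liminf_T\frac1T\log Z_T>0$ almost surely. If $f$ is nonincreasing, the code can be chosen exponential. If instead $X$ and $Y$ are independent, then $\Pr(\log Z_T\ge t)\le e^{-t}$ for every code and every $T$.*

The proof is in Appx. A.8. On a short interval of lags, summing replaces the profit $g\log g-g$ by $g\log g-g+1$, which is positive for all $g>1$.

**Computing the Sum** For an exponential code, write $k(d)/(\ell r)=qe^{-sd}$. We sweep through the events and store the total weight $z_j$ of partial matchings in which $j$ causes still await their effect. We start from $z=(1,0,0,\dots)$ and update all entries simultaneously.

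1. **Gap of length $\Delta$:** $z_j\leftarrow e^{-js\Delta}z_j$.
2. **Cause:** $z_j\leftarrow z_j+qz_{j-1}$, where $z_{-1}=0$.
3. **Effect:** $z_j\leftarrow z_j+(j+1)z_{j+1}$.

Each pair collects its factor $e^{-sd}$ while it is open, and an effect may close any open pair. Hence $Z_T=e^{G_T(\theta,\emptyset)}z_0$ at the end. This is the standard forward recursion, and it takes $O(N^2)$ operations for $N$ events.

## 5 Related Work

The closest result is Theorem 2 of Cüppers et al. [1], a sufficient condition for the true matching. We know of no earlier necessary condition for the fitted score. For count data with the same triggering mechanism, Qiao et al. [3] and Gao et al. [4] study identifiability of the graph. Our edges are identifiable, and the obstacle lies in the score.

Work on planted matchings studies the recovery of the true matching [5–7] and local approximations to its posterior [8]. He and Tong [9] detect relayed traffic from the fraction of events that can be matched within a bounded delay. These works do not ask whether the best matching compresses the data.

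That hard assignments bias mixture estimates is classical [10], and so is the remedy of summing over them, which bits-back coding implements [11]. Our contribution is the exact loss for cause-effect matchings.

Three ideas in our proofs have earlier sources. The function $P$ extends Brown's formula for the distance from a departure to the last arrival in an $M/G/\infty$ queue [12]. Bounding a matching by the probability of having a neighbor underlies the linear program of Huang and Shu [13]. Improving this bound through competing leaves goes back to Karp and Sipser [14].

## 6 Conclusion

We asked when naming the cause of each event shortens the description of two event sequences. For weak edges, it does so when the lift exceeds $e$. Below this value the score misses true edges, and in larger graphs this can lead it to report false ones. Our results suggest selecting edges by summing over matchings, and attributing individual events afterwards.

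**Limitations** For strong edges between sequences of similar rate, we bound the threshold but do not determine it. The constants in Theorems 3 and 4 are conservative. We analyze the optimum of the score in continuous time, rather than a search heuristic, and we do not exclude sublinear gains from infinite sets of codes. We report no experiments.

**Future Work** It remains open what the smallest lift of any visible edge is, and how to sum over matchings efficiently when a node has many parents.

# A Theory

## A.1 Tools

A *family* is an untriggered event together with its descendants. Families form a Poisson process, which has two consequences.

- By the Mecke equation [15, Thm. 4.4], given events from distinct families, those families are independent, and the remaining ones form an independent copy of the process. For a single edge, a given cause has a child with probability $\alpha$, and a given effect has a parent with probability $\beta$. In both cases the lag has density $f$.
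- A region is empty with probability $e^{-x}$, where $x$ is the expected number of families that meet it. This $x$ is at most the expected number of events in the region.

Let $W_T(w)$ be the maximum of $\sum_Mw(y-x)$ over matchings within $[0,T]$. It is superadditive over time intervals, its mean is at most $T\lambda\mu\bar g\int w$, and the process is ergodic. By Kingman's theorem [16], $W_T(w)/T$ converges almost surely and in mean to $V(w)=\sup_T\mathbb EW_T(w)/T$. The weight per unit time of any stationary matching is a lower bound on $V(w)$.

We write
$$\psi(p)=(1-p)\log(1-p)+p=\sum_{n\ge1}\frac{p^{n+1}}{n(n+1)},\qquad 0\le p\le1 .$$
Then $\psi(p)\le p^2$, $\psi'(p)=-\log(1-p)$, and
$$(1-p)\log x+1-x\le\psi(p)\qquad\text{for all }x>0. \tag{3}$$

## A.2 Proof - Visibility

*Proof of Theorem 1.* Let $J$ be an interval of lags. Call a pair with lag in $J$ *isolated* if neither of its events lies in another such pair. The isolated pairs form a matching.

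Triples of one cause and two effects have intensity at most $2\bar g\lambda\mu^2$. Triples of two causes and one effect have intensity at most $2\bar g\lambda^2\mu$. Isolated pairs at lag $d\in J$ thus have intensity at least
$$\lambda\mu\big(g(d)-2\bar g(\lambda+\mu)|J|\big). \tag{4}$$

Take $\ell=\lambda$ and $r=\mu$, so that $\Gamma(\theta)=V(w)-c$. For $k=e\lambda\mu\mathbf 1_J$, we have $w=\mathbf 1_J$ and
$$\Gamma(\theta)\ge\lambda\mu|J|\big(g_J-e-O(|J|)\big),$$
where $g_J$ is the average of $g$ over $J$. By Lebesgue's differentiation theorem, there are intervals with $|J|\to0$ and $g_J\to\bar g$. This proves the first claim.

For $k(d)=\lambda\mu e^{2-2d/\delta}$, we have $w(d)=2(1-d/\delta)^+$. If $f$ is nonincreasing, Eq. (4) with $J=[0,\delta]$ gives $\Gamma(\theta)\ge\lambda\mu\delta(\bar g-e^2/2-o(1))$ as $\delta\to0$. ∎

## A.3 Upper Bounds on the Gain

In Appx. A.3–A.6 we set $\mu=1$, so $\lambda=\rho$. A *capacity* is a function $P(v)=\int_0^vm\le1$, with $m\ge0$ bounded, such that $V(\mathbf 1_A)\le\lambda P(|A|)$ for every set $A$ of lags of finite measure. Its hazard is $H=m/(1-P)$. We put
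$$K(v)=\int_0^v\log H\,dP,\qquad D(v)=\int_0^vt\,m(t)\,dt .$$
Given a code, let $u=|\{w>0\}|<\infty$ and $p=P(u)$. If $p=0$, then $V(w)=0$, and Eq. (1) gives $\Gamma(\theta)\le-c<0$. We may therefore assume $p>0$.

**Lemma 1.** *For every capacity and every code,*
$$\frac{\Gamma(\theta)}\lambda\le\int_0^um\log m-p+\psi(p)+\frac{\psi(\rho p)}\rho=K(u)-p+\frac{\psi(\rho p)}\rho . \tag{5}$$
*If the code is exponential, then also*
$$\frac{\Gamma(\theta)}\lambda\le p\log\frac{p^2}{e^2D(u)}+\psi(p)+\frac{\psi(\rho p)}\rho . \tag{6}$$

*Proof.* Decomposing $w$ into level sets gives
$$V(w)\le\int_0^\infty V(\mathbf 1_{\{w>t\}})\,dt\le\lambda\int_0^\infty P(|\{w>t\}|)\,dt=\lambda\int_0^um\log\frac{k^\downarrow}{\ell r}.$$
Inserting this into Eq. (1), we get
$$\frac{\Gamma(\theta)}\lambda\le\Big[\int_0^um\log\frac{k^\downarrow}\lambda-\frac c\lambda\Big]+\Big[(1-p)\log\frac\ell\lambda+1-\frac\ell\lambda\Big]+\frac1\rho\Big[(1-\rho p)\log r+1-r\Big].$$
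By Eq. (3), the last two terms are at most $\psi(p)$ and $\psi(\rho p)/\rho$. The first is at most $\int_0^um\log m-p$, because $m\log y-y\le m\log m-m$. The equality in Eq. (5) follows from $\int_0^u\log(1-P)\,dP=-\psi(p)$.

For $k(d)=cse^{-sd}$, the first term equals $p\log(c/\lambda)-c/\lambda+p\log s-sD(u)$. Maximizing over $c$ and $s$ gives Eq. (6). ∎

**Lemma 2.** *The function $P$ of Eq. (2) is a capacity, with $m=e^{-v}(1-\varepsilon+\alpha f^\downarrow)\le\bar g$. If $\varepsilon(1)\le1/10$, then every code satisfies*
$$\Gamma(\theta)/\lambda\le K(u)-\min(p/4,\,1/400). \tag{7}$$

*Proof.* Let $|A|=v$, and join $x$ to $y$ whenever $y-x\in A$. A given cause has no neighbor with probability $(1-\alpha\int_Af)e^{-v}\ge1-P(v)$. Such a cause cannot be matched, so $P$ is a capacity.

Now assume $\varepsilon(1)\le1/10$. If $u<1$, then $p\le1-0.9/e<3/4$. Hence $-p+\rho p^2\le-p/4$, and Eq. (5) gives Eq. (7). For $u\ge1$, we construct a better capacity.

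**Competing Causes** Let $v\le1$. A component with one effect $y$ and two causes $x,x'$ leaves one further cause unmatched. Triples from three distinct families with $y-x\in A$ and $y-x'\in A$ occur at rate $\rho^2v^2/2$. Such a triple is a component if there is no other cause in $y-A$ and no other effect in $(x+A)\cup(x'+A)$.

The remaining families avoid these sets with probability at least $e^{-3v}\ge(1-v)^3$. Independently, the children of $x$ and $x'$ and the parent of $y$ avoid them with probability at least $1-5\varepsilon(v)\ge1/2$. Therefore
$$V(\mathbf 1_A)\le\lambda\big(P(v)-\kappa(v)\big),\qquad\kappa(v)=\tfrac\rho4v^2(1-v)^3\,\mathbf 1_{\{v\le1\}} .$$
On $[0,1]$, we have $m\ge0.9/e>0.33$ and $|\kappa'|\le1/9$. So $P-\kappa$ is a capacity with density $\tilde m=m-\kappa'$, and it equals $p$ at $u\ge1$.

**Effect on the Gain** From $\log x\le x-1$ we get
$$\tilde m\log\tilde m\le m\log m-\kappa'\log m-\kappa'+\kappa'^2/m .$$
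We have $\int\kappa'=0$. The function $v+\log m(v)$ is nonincreasing, so integration by parts gives $-\int\kappa'\log m\le-\int\kappa=-\rho/240$. Moreover, $\int\kappa'^2=\rho^2/2520$, and so $\int\kappa'^2/m\le\rho/800$.

Replacing $m$ by $\tilde m$ thus lowers the bound of Eq. (5) by at least $\rho/400$. Since $p\ge1-1/e$,
$$\Gamma(\theta)/\lambda\le K(u)-(1-\rho)p-\rho/400\le K(u)-1/400 .\qquad∎$$

## A.4 Proof - Exponential Delays

*Proof of Theorem 2.* Visibility follows from Theorem 1. For invisibility, put $b=\bar g-1$ and $z=e^{-bv/\alpha}$. Eq. (2) becomes
$$1-P=(1-\alpha+\alpha z)e^{-v},\qquad m=(1-\alpha+(\alpha+b)z)\,z^{\alpha/b},\qquad H=1+bS,$$
where $S=z/(1-\alpha+\alpha z)\le1$. Thus $H\le\bar g$, and Eq. (5) gives $\Gamma(\theta)/\lambda\le p(\log\bar g-1+\rho)$. This proves the last claim.

Now let $\alpha\le1/7$ and $\rho\le1/2$. As $P$ increases with $b$, the capacity for a larger lift is also a capacity for a smaller one. It therefore suffices to treat $\bar g=e$ and $\bar g=e^2/2$.

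By the weighted AM-GM inequality,
$$\frac{m\,(1-\alpha+\alpha z)}{\bar g}\ge z^{(\alpha+b)/\bar g+\alpha/b+\alpha}\ge z,$$
since the exponent is below $0.97$ in both cases. So $m\ge\bar gS$. As $H(1+bP)=\bar gH-bm=\bar g+b(\bar gS-m)$, we obtain
$$H\le\frac{\bar g}{1+bP}. \tag{8}$$

**Arbitrary Codes** Let $\bar g=e$. By concavity, $\log(1+bs)>s$ for $0<s<1$. Eqs. (5) and (8) give
$$\Gamma(\theta)/\lambda\le-\int_0^p\log(1+bs)\,ds+\rho p^2<-p^2/2+\rho p^2\le0 .$$

**Exponential Codes** Let $\bar g=e^2/2$. By Eq. (8), $dv/dP=1/m\ge1/(1-P)-b/\bar g$. Integrating twice gives $D(u)\ge\psi(p)-bp^2/e^2$, that is,
$$\frac{e^2D(u)}{p^2}\ge1+e^2B,\qquad B=\sum_{n\ge1}\frac{p^n}{(n+1)(n+2)} .$$
Let $\chi=\psi(p)/p\in(0,1]$. Comparing coefficients gives $B\ge\chi/3$ and $B\ge\chi/2-1/12$. It also gives $\psi(\rho p)/(\rho p)\le\min(\chi/2,\,0.31)$, since $2\psi(1/2)=1-\log2<0.31$. By Eq. (6), it remains to check that
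$$e^{3\chi/2}<1+e^2\chi/3\ \text{ on }(0,0.6],\qquad e^{\chi+0.31}<1+e^2(\chi/2-1/12)\ \text{ on }[0.6,1].$$
The left sides are convex and the right sides are linear, so the endpoints decide. The first holds with equality at $0$, and its two sides are separated by $2.47$ at $\chi=0.6$. The two sides of the second are separated by $2.5$ at $\chi=0.6$ and by $4$ at $\chi=1$. ∎

## A.5 Proof - Arbitrary Delays

*Proof of Theorem 3.* In both cases, $\bar g\le e^2$ and $\varepsilon(1)\le\eta\le1/10$. Where $\varepsilon<1$, we have $(1-\varepsilon)\log H\le\varepsilon'$ and $H\le\bar g/(1-\varepsilon)$, so
$$m\log H\le e^{-v}\varepsilon'\,\big(1+\log\bar g-\log(1-\varepsilon)\big).$$
Where $\varepsilon=1$, we have $m=0$ almost everywhere. Now $\int e^{-v}\varepsilon'\le\eta$, and integration by parts gives
$$-\int e^{-v}\varepsilon'\log(1-\varepsilon)=\int e^{-v}\psi(\varepsilon)\le\int e^{-v}\varepsilon=\int e^{-v}\varepsilon'\le\eta .$$
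Hence $K(u)\le4\eta\le1/500$.

Suppose that $\Gamma(\theta)\ge0$. Then Eq. (7) forces $p\le16\eta$. As $m\le\bar g$, Eq. (5) gives
$$\Gamma(\theta)/\lambda\le p(\log\bar g-1+32\eta).$$
The bound $m\le\bar g$ also implies $D(u)\ge p^2/(2\bar g)$. For an exponential code, Eq. (6) then gives
$$\Gamma(\theta)/\lambda\le p(\log(2\bar g)-2+32\eta).$$
Under the respective hypotheses these bounds are negative, a contradiction. ∎

## A.6 Proof - Size of the Gain

*Proof of Theorem 4.* Note that $\Gamma_1=\sup_v(K(v)-P(v))\ge0$ and $\alpha\beta=\rho\alpha^2$. If $\alpha\le1/2$, then $f^\downarrow(v)\le1/v$ gives
$$m\le H\le1+2\alpha f^\downarrow\le2\quad\text{for }v\ge2\alpha,\qquad\text{and}\qquad P(2\alpha)\le3\alpha. \tag{9}$$

**Upper Bound** By Eq. (5), $\Gamma(\theta)/\lambda\le\Gamma_1+\rho p^2$. This suffices if $\alpha\ge1/2800$. For smaller $\alpha$, Eq. (9) gives $K(u)\le K(2\alpha)+4\alpha\le\Gamma_1+7\alpha$. By Eq. (7), a code with $\Gamma(\theta)>\lambda\Gamma_1$ must then have $p\le28\alpha$, and so $\rho p^2\le784\,\alpha\beta$.

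**Lower Bound** Fix a finite cutoff $u>0$ and put $p=P(u)$. If $\alpha\le1/2$, we may assume $u\le2\alpha$, since $K-P$ decreases beyond this point by Eq. (9). In all cases, $p\le3\alpha$.

Let $A$ be a set of measure $u$ on which $f$ is largest. Ranking its lags by $f$, with ties broken by position, gives a measure-preserving map $\sigma:A\to[0,u]$ with $f=f^\downarrow\circ\sigma$. Each cause picks the effect of least rank among those with lag in $A$, if there is one. Per cause, the picks have rank density $m$.

We delete every pick that is not a true pair and whose effect is also picked by another cause. What remains is a matching. Two picks of ranks $v$ and $v'$ require that the remaining families have no effects in two sets of measure $v$ and $v'$. The second cause is either the parent of the effect or belongs to a third family. Per cause, the deleted picks thus have rank density at most
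$$\rho\int_0^u\big(1+\alpha f^\downarrow(v')\big)e^{-\max(v,v')}\,dv'\le\rho e^{-v}\big(\alpha+\min(u,1+v)\big). \tag{10}$$

Choose $k=\lambda(1-\beta/2)\,m\circ\sigma$ on $A$ and $k=0$ elsewhere, with $\ell=\lambda-c$ and $r=1$. Then $\ell/\lambda\ge\max(1-p,\beta/2)$. If all picks counted, the gain per cause would be
$$\int_0^um\log m+p\log(1-\beta/2)+(1-p)\log(\ell/\lambda)\ \ge\ K(u)-p-3\alpha\beta .$$
Deleting a pick of rank $v$ loses at most $\alpha f^\downarrow(v)+\log(2/\beta)$. We integrate this against Eq. (10).

- If $\alpha\le1/2$, the loss is at most $\alpha\beta(3+6\log(2/\beta))$.
- If $\alpha>1/2$, it is at most $\rho(2\alpha+3\log(2/\beta))\le\alpha\beta(4+12\log(2/\beta))$.

Taking the supremum over $u$ completes the proof. ∎

## A.7 Proof - False Edges

*Proof of Theorem 5.* A source of rate $1/100$ triggers each of 100 mediators with probability one. Each mediator has noise rate $99/100$, and hence total rate 1. Each mediator event triggers the sink with probability $1/2000$. The sink has noise rate $1/20$, and hence total rate $1/10$. All delays are exponential with mean $1/50$.

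**True Parents** Let $\lambda=1/10$ denote the rate of the sink. Encode the sink from the mediators with trigger probabilities $a_i\in[0,1)$, delay densities $\phi_i$, and noise rate $\ell$. Setting $a_i=0$ covers subsets of the parents. With $o_i=a_i/(1-a_i)$, the gain per unit time is
$$V(w)-\sum_i\log(1+o_i)+\lambda\log(\ell/\lambda)+\lambda-\ell,\qquad w_i=\log^+(o_i\phi_i/\ell).$$
Here the lags range over 100 copies of $[0,\infty)$.

Put $r=1/(1+\sum_io_i)$ and $k_i=ro_i\phi_i$, so that $c=1-r$. As $-\sum_i\log(1+o_i)\le\log r$, the gain is at most the expression in Eq. (1) with $\mu=1$. The proof of Eq. (5) uses only this expression and a capacity, so it applies with $\rho=1/10$.

To find a capacity, fix a sink event and a set $A$ of lags. With probability $1/2$, its family contains no mediator event. The family contains an event of mediator $i$ with probability at most $\frac12(\frac1{100}+\frac1{100})$, as the parent or as a sibling of the parent. The lag of that event has density at most 50. The family therefore avoids $A$ with probability at least $1-\min(1/2,|A|/2)\ge e^{-|A|}$.

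The other families independently avoid $A$ with probability at least $e^{-|A|}$. So $P(v)=1-e^{-2v}$ is a capacity, with $H=2$. By Eq. (5), the gain is at most $\lambda p(\log2-1+1/10)\le0$.

**Shortcut** For the edge from source to sink, let $\theta_0$ have $\ell=1/100$, $r=1/10$ and $k(d)=10^{-3}e^{2-100d}$. Then $c<7.4\cdot10^{-5}$ and $w(d)=2(1-50d)^+$.

A source event has exactly one descendant in the sink with probability at least $0.0475$. These pairs form a matching. Their lag is a sum of two exponential delays, so their mean weight is
$$2\int_0^1(1-x)xe^{-x}\,dx=2(3/e-1)>0.207 .$$
Hence $V(w)>9.8\cdot10^{-5}>c$, and $\Gamma(\theta_0)>0$. Encoding the source at its true rate only increases this gain.

Now take any subgraph of the true DAG, and make the source the only parent of the sink. The graph stays acyclic, and only the data cost of the sink changes. It drops by an amount linear in $T$. So for large $T$, no subgraph of the true DAG is optimal. ∎

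## A.8 Proof - Summing over Matchings

*Proof of Theorem 6.* Take $\ell=\lambda$ and $r=\mu$. Every subset of the isolated pairs of Appx. A.2 is a matching, so
$$Z_T\ge e^{-cT}\prod_{\text{isolated }(x,y)}\Big(1+\frac{k(y-x)}{\lambda\mu}\Big).$$
For $k=\lambda\mu(g_J-1)\mathbf 1_J$, Eq. (4) and the ergodic theorem give
$$\liminf_T\tfrac1T\log Z_T\ge\lambda\mu|J|\big(g_J\log g_J-g_J+1-O(|J|)\big).$$
This is eventually positive along intervals with $|J|\to0$ and $g_J\to\bar g>1$.

If $f$ is nonincreasing, take $k(d)=\lambda\mu qe^{-d/\delta}$ and $J=[0,R\delta]$. As $\delta\to0$, the lower bound becomes
$$\lambda\mu\delta\Big(\bar g\int_0^R\log(1+qe^{-t})\,dt-q-o(1)\Big).$$
This is positive if we first choose $R$ with $\bar g(1-e^{-R})>1$, then $q$ small, and then $\delta$ small.

Finally, let $X$ and $Y$ be independent, and let $\theta$ be any code. The factor $(\ell/\lambda)^{|X|}(r/\mu)^{|Y|}e^{(\lambda+\mu-\ell-r)T}$ is the likelihood ratio that changes their rates to $\ell$ and $r$. Under these rates, the Mecke equation gives
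$$\mathbb E\sum_{|M|=j}\ \prod_{(x,y)\in M}\frac{k(y-x)}{\ell r}=\frac1{j!}\Big(\iint_{[0,T]^2}k(y-x)\,dx\,dy\Big)^j\le\frac{(cT)^j}{j!}.$$
Summing over $j$ yields $\mathbb EZ_T\le1$, and Markov's inequality gives the claim. ∎
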